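# Pooling m of k normal means without knowing which: simultaneous domination and its threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $k$ normal mean vectors of dimension $p$ when $m$ of them are thought to be nearly equal, but it is not known which. Each of the $\binom km$ possible subsets gives a James–Stein estimator shrinking toward its own pooled mean. We ask whether one estimator can be at least as good as all of them at every parameter value. The answer has a sharp threshold at $p\sim 2\log m/(1-\log 2)$, whatever the value of $k$. Above the threshold, an explicit estimator strictly dominates all the candidates. Below it, no estimator matches them all. The variance is unknown throughout.

## 1. Introduction

Let $X_1,\dots,X_k$ and $S$ be independent, with
$$X_i\sim \mathcal N_p(\mu_i,\sigma^2I_p),\qquad S/\sigma^2\sim\chi^2_n,$$
where $p\ge3$ and $\omega=(\mu_1,\dots,\mu_k,\sigma^2)$ is unknown. An estimator $\delta$ has risk $R(\omega,\delta)=\mathrm E\sum_i\|\delta_i-\mu_i\|^2/\sigma^2$. After a linear transformation, this is the model of Imai, Kubokawa and Ghosh [10] with a common covariance matrix and the invariant loss.

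The estimators in [10] shrink all $k$ observations toward a pooled mean, the motivating example being laboratories that measure the same characteristics. If even one laboratory is far from the rest, the gain from pooling disappears. Suppose therefore that only $m$ laboratories are believed to agree, where $2\le m<k$. Let $\mathcal A$ be the family of $m$-element subsets of $\{1,\dots,k\}$. For $A\in\mathcal A$, put
$$\bar X_A=\frac1m\sum_{i\in A}X_i,\quad T_A=\sum_{i\in A}\|X_i-\bar X_A\|^2,\quad d=p(m-1)-2,\quad \hat\sigma^2=\frac S{n+2}.$$
A statistician who knew the right subset could use the James–Stein member of the class in Theorem 1 of [10], namely
$$\hat\mu^A_i=X_i-\mathbf 1_{(i\in A)}\,\hat\sigma^2 d\,(X_i-\bar X_A)/T_A. \tag{1}$$
Must one pay for not knowing $A$? We call $\delta$ a *common improvement* if
$$R(\omega,\delta)\le\min_{A\in\mathcal A}R(\omega,\hat\mu^A)\quad\text{for every }\omega. \tag{2}$$
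This is an oracle inequality with leading constant one and no remainder.

The closest earlier approach is the multiple shrinkage of George [8], recently extended to proper Bayes estimators by Bhagwat, Strawderman and George [3]. These mixtures are guaranteed to improve on $X=(X_1,\dots,X_k)$, but not on their components. Aggregation methods [1, 5, 11] match the best of $N$ linear or affine estimators up to a remainder of order $\log N$. Bellec and Yang [2] reduced the remainder to a constant for ordered smoothers. In our problem $\log N$ is unbounded in $k$, while the entire saving of (1) is less than $d$. Protection against outlying coordinates is treated in [6, 7, 14], and data-driven choices of what to pool in [4, 13]. To our knowledge, neither (2) nor an obstruction to it has been established for these estimators.

In Section 2, we give two simple common improvements for the case of one discordant laboratory. Section 3 contains the main results. With
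$$\kappa=(1-\log2)/2=0.1534\ldots,$$
we show that the boundary between existence and nonexistence is $m=e^{\kappa p+o(p)}$, uniformly in $k$ and $n$. The longer proofs are in Section 4.

## 2. Common improvements in closed form

### 2.1. Unbiased estimation of the risk

For $g=(g_1,\dots,g_k):\mathbb R^{pk}\to\mathbb R^{pk}$, write
$$\mathcal D_i g_i=2\operatorname{div}_i g_i-\|g_i\|^2,\qquad \mathcal Dg=\sum_i\mathcal D_ig_i,$$
where the subscript $i$ on a derivative refers to $x_i$. Stein's identity [14] and the first two moments of $S$ give
$$R\{\omega,X-\hat\sigma^2g(X)\}=pk-\frac{n\sigma^2}{n+2}\,\mathrm E\{\mathcal Dg(X)\}. \tag{3}$$

The identity applies to every $g$ used below. Indeed, let $\mathcal Z$ be the union of the subspaces $\{x_i=x_l\}$, $i\ne l$, and $\{x_l=\bar x_A\}$, $l\notin A$. Each $g$ is locally Lipschitz off $\mathcal Z$, and both $\|g\|^2$ and the first derivatives of $g$ are $O\{\operatorname{dist}(x,\mathcal Z)^{-2}\}$. The subspaces have codimension $p\ge3$. Hence these functions have finite normal expectations, and almost every line parallel to a coordinate axis misses $\mathcal Z$.

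Let $P_A$ be the orthogonal projection with $(P_Ax)_i=\mathbf 1_{(i\in A)}(x_i-\bar x_A)$. The estimator (1) corresponds to $g_A=dP_Ax/T_A$, and
$$\mathcal Dg_A=\|g_A\|^2=d^2/T_A=:H_A.$$
Thus (2) holds with strict inequality if $\mathcal Dg>\max_AH_A$ almost everywhere. At a given $x$, we let $B$ denote a subset minimizing $T_A$, and put $t_A=T_A/T_B\ge1$.

### 2.2. The case of one discordant population

With three samples, it is enough to add up the pairwise shrinkage terms.

**Proposition 1.** *Let $k=3$ and $m=2$. For every $p\ge3$, the estimator*
$$X_i-(p-2)\hat\sigma^2\sum_{l\ne i}\frac{X_i-X_l}{\|X_i-X_l\|^2}$$
*satisfies (2) with strict inequality.*

*Proof.* Here $g=\sum_Ag_A$, a vector field used for Hardy inequalities in [9]. Lemma 3.2 of [9] states that the three cyclic permutations of
$$\frac{(x_1-x_2)^\top(x_1-x_3)}{\|x_1-x_2\|^2\|x_1-x_3\|^2}$$
sum to $1/(2\varrho^2)$, where $\varrho$ is the circumradius of the triangle. Hence $\mathcal Dg=\sum_AH_A-d^2/\varrho^2$. Almost everywhere, each side is shorter than $2\varrho$, so each $H_A$ exceeds $d^2/(2\varrho^2)$. It follows that $\mathcal Dg>H_B$. $\square$

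For more samples, we can mix the candidates and then shrink a second time, in the spirit of the double shrinkage in [10].

**Proposition 2.** *Let $k=m+1$ and $p\ge10m\log k$. Let $P$ be the projection with $(Px)_i=x_i-\bar x$, let $T=\|Px\|^2$, and let $w_A\propto T_A^{-d/4}$ sum to one. Then $g=\sum_Aw_Ag_A+pPx/T$ yields (2) with strict inequality.*

*Proof.* For positive $u$ we have $\mathcal D(-2\nabla\log u)=-4\Delta u/u$. With $u_A=T_A^{-d/4}T^{-p/4}$, this gives
$$-4\Delta u_A/u_A=H_A+\{2p(pm-2)-p^2-2pd\}/T=H_A+p^2/T.$$
Since $g=-2\nabla\log\sum_Au_A$, we get $\mathcal Dg=\sum_Aw_AH_A+p^2/T$.

If $A$ omits $i$, then $T_A=T-(k/m)\|x_i-\bar x\|^2$. For $A\neq B$ we have $\|x_i-\bar x\|^2\le T/2$, so $T_A\ge(m-1)T/(2m)$. Jensen's inequality gives
$$\sum_Aw_At_A\le\Big(\sum_Aw_At_A^{d/4}\Big)^{4/d}\le k^{4/d}<1+\frac{5\log k}d,$$
where the last step uses $d\ge18\log k$. Therefore
$$H_B-\sum_Aw_AH_A=\sum_{A\ne B}w_AH_A(t_A-1)<\frac{10pm\log k}{T}\le \frac{p^2}T.\qquad\square$$

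## 3. The threshold for common improvement

### 3.1. Existence above the threshold

To reach the optimal dimension, we first modify each candidate and then mix the modified candidates. Fix a small $\varepsilon>0$. Let $s_*=2/(1+\varepsilon)$, and let $\psi(s)=s-1-\log s$ for $s\ge1$ and $\psi(s)=0$ for $s<1$.

For $A\in\mathcal A$, define the following quantities, whose dependence on $A$ is suppressed:
$$\lambda=d/T_A,\qquad y_i=x_i-\bar x_A,\qquad s_i=\lambda\|y_i\|^2/p\quad(1\le i\le k),\qquad r=\max\Big(1,\min_{l\notin A}s_l\Big).$$
For $i\in A$, define $\pi_i\in(0,1)$ by
$$\frac{\pi_i}{1-\pi_i}=\frac1r\exp\big[(1-\varepsilon)p\{\psi(s_i)-\psi(s_*)\}/2\big]. \tag{4}$$
Also let
$$M_l=\sum_{i\ne l}\|x_l-x_i\|^{-p/2},\qquad f_l=-\nabla_l\log M_l.$$
The modified candidate $g_A^*$ has components
$$g^*_{A,i}=\begin{cases}\{1-(1-\varepsilon)\pi_i\}\lambda y_i,& i\in A,\\[2pt] (1-\varepsilon/40)(p-2)y_i/\|y_i\|^2+(\varepsilon/40)f_i,& i\notin A.\end{cases}$$
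The first line releases distant members of $A$, in the manner of the limited translation rules of [7]. The second shrinks each excluded observation toward $\bar x_A$, and slightly toward its neighbors through a multiple shrinkage term of the type in [8]. Our estimator is
$$\hat\mu^*=X-\hat\sigma^2g^*(X),\qquad g^*=\sum_{A}w_Ag_A^*,\qquad w_A=\frac{T_A^{-\varepsilon d/2}}{\sum_{A'}T_{A'}^{-\varepsilon d/2}}. \tag{5}$$

**Theorem 1.** *For every sufficiently small $\varepsilon>0$ there is $p_0(\varepsilon)$ with the following property. If $p\ge p_0(\varepsilon)$ and $2\le m\le e^{(\kappa-\varepsilon)p}$, then for all $k>m$, all $n\ge1$ and all $\omega$,*
$$R(\omega,\hat\mu^*)<\min_{A\in\mathcal A}R(\omega,\hat\mu^A).$$

In particular, $\hat\mu^*$ is minimax. If some $m$ of the means coincide, its risk is below $pk-nd/(n+2)$, however many other populations there are and wherever their means lie.

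### 3.2. Nonexistence below the threshold

The converse covers all estimators and is not asymptotic.

**Theorem 2.** *Let $\xi_{p,m}$ be the expected maximum of $m+1$ independent $\chi^2_p$ variables. If $\xi_{p,m}\ge2p+4$, then no common improvement exists for any $k>m$ and $n\ge1$.*

**Corollary 1.** *For every $\gamma\in(0,1)$ there is $m_0$ such that, for all $m\ge m_0$, $k>m$ and $n\ge1$, a common improvement*

*(a) exists if $p\ge(1+\gamma)\dfrac{2\log m}{1-\log2}$;*

*(b) does not exist if $p\le(1-\gamma)\dfrac{2\log m}{1-\log2}$.*

*Proof.* Part (a) follows from Theorem 1. For (b), note that $\psi(2)=2\kappa$, and choose $s>2$ with $\psi(s)/2<\kappa/(1-\gamma)$. By Cramér's theorem, $\Pr(\chi_p^2>sp)=e^{-p\psi(s)/2+o(p)}$. Since $m\ge e^{\kappa p/(1-\gamma)}$, we get $\xi_{p,m}\ge\{1-o(1)\}sp\ge2p+4$ for all large $p$. For each of the finitely many other $p$, $\xi_{p,m}\to\infty$ as $m\to\infty$. $\square$

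**Remark 1.** The constant has a simple interpretation. To first order, pooling $x_i$ contributes $\lambda p(2-s_i)$ to $\mathcal Dg$, so it pays when $s_i<2$. The threshold is the size at which a homogeneous normal sample begins to contain points with $s_i>2$ by chance.

**Remark 2.** We prove that $\mathcal Dg^*\ge\max_AH_A$ almost everywhere. Expanding $\int\|2\nabla u+ug^*\|^2\ge0$ then gives a Hardy inequality. For $m=2$, all $p$ above an absolute constant and every $k$, it reads
$$\int\|\nabla u\|^2\ge\frac{(p-2)^2}2\int\frac{u^2}{\min_{i\ne l}\|x_i-x_l\|^2},\qquad u\in C_c^\infty(\mathbb R^{pk}).$$
The constant is the sharp two-particle one. When the potential is instead summed over all pairs, the best constant is of order $1/k$ [9].

**Remark 3.** Theorem 2 also rules out a common improvement on the positive-part estimators of [10] applied to the subsets, since these dominate (1). Theorem 1 is proved only for the untruncated estimators (1). Its constant $p_0(\varepsilon)$ is large and has not been optimized, and (5) has $\binom km$ terms. It settles existence, but we do not propose (5) as a practical procedure.

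## 4. Proofs

### 4.1. Proof of Theorem 1

We first fix $\varepsilon$ small and then take $p$ large. The letters $c,C$ denote positive absolute constants, and $K$ denotes a constant depending only on $\varepsilon$. Their values may change from line to line. Terms $o(1)$ tend to zero as $p\to\infty$, uniformly in $m$, $k$, $x$ and the subsets involved. We work at points $x\notin\mathcal Z$ where all the functions are differentiable.

Let $\rho_i=\min_{l\ne i}\|x_i-x_l\|$, $\nu=p/(p-4)\le2$, and
$$N_A=p^2\Big(\sum_{l\notin A}\rho_l^{-2\nu}\Big)^{1/\nu}.$$
We repeatedly use $m^{1/p}\le e$ and
$$\sum_{i\in A}\rho_i^2\le\frac1{m-1}\sum_{i,l\in A}\|x_i-x_l\|^2\le4T_A. \tag{6}$$
The first lemma is what makes the result independent of $k$.

**Lemma 1.** *For all $A,A'\in\mathcal A$,*

*(i) $\sum_{l\notin A}\mathcal D_lf_l\ge cN_A$;*

*(ii) $N_A\ge c\,(|A'\setminus A|/m)^2H_{A'}$.*

*Proof.* (i) Put $q=p/2\ge4$, and let
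$$b_l=M_l^{-1}\sum_{i\ne l}\|x_l-x_i\|^{-q-2},\qquad b=\sum_{l\notin A}b_l.$$
Then
$$\mathcal D_lf_l=-2\Delta_lM_l/M_l+\|f_l\|^2\ge2q(p-2-q)b_l\ge p^2b_l/4.$$
So it suffices to show $N_A\le Cp^2b$.

Consider the closed balls that are centered at a data point and contain at least $2m$ data points. Let $\Phi$ be the maximum, over these balls, of the number of points divided by the squared radius. Set $\Phi=0$ if $k<2m$. A ball of radius $t$ about any data point then contains at most $\max(2m,\Phi t^2)$ points.

Let $R_l=(2b_l)^{-1/2}$. By Markov's inequality, the points within distance $R_l$ of $x_l$ contribute at most half of $M_l$. Hence
$$M_l\le2\int_{R_l}^\infty qt^{-q-1}\max(2m,\Phi t^2)\,dt\le4\max(2m,\Phi R_l^2)R_l^{-q}. \tag{7}$$

We claim that $\Phi\le Cb$. If $\Phi>0$, take a maximizing ball, with radius $R_0$ and $\Phi R_0^2\ge2m$ points. Every $x_l$ in it has $M_l\ge\Phi R_0^2(2R_0)^{-q}/2$. If $R_l\ge R_0$, then (7) gives $(R_l/R_0)^{q-2}\le2^{q+3}$. Thus $R_l\le12R_0$ in every case, and $b_l\ge c/R_0^2$. At least half of the points in the ball have indices outside $A$. Summing over them proves the claim.

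For $l\notin A$, we have $b/b_l\ge1$, so (7) now yields
$$\rho_l^{-q}\le M_l\le Cm(b/b_l)(2b_l)^{q/2}.$$
Raising this to the power $2\nu/q$ gives $\rho_l^{-2\nu}\le Cb^{\nu-1}b_l$. Summation over $l\notin A$ gives $N_A\le Cp^2b$.

(ii) Let $j=|A'\setminus A|\ge1$. By Hölder's inequality, the Cauchy–Schwarz inequality and (6),
$$N_A\ge p^2j^{-4/p}\sum_{l\in A'\setminus A}\rho_l^{-2}\ge cp^2j^2/T_{A'}.$$
The assertion follows from $d\le pm$. $\square$

The second lemma measures the surplus of each modified candidate. Write
$$\ell(s)=(1-\varepsilon^2)s-2+2\varepsilon=(1-\varepsilon^2)(s-s_*).$$

**Lemma 2.** *There is an absolute constant $c_0>0$ such that $\mathcal Dg_A^*\ge H_A+G_A$, where*
$$G_A=\lambda p\Big[\sum_{i\in A}\{\ell(s_i)-4r/p\}_++\Big(1-\frac\varepsilon{20}\Big)\sum_{l\notin A}\frac1{s_l}\Big]+c_0\varepsilon N_A. \tag{8}$$

*Proof.* Let $i\in A$. Since $\nabla_iT_A=2y_i$, we have
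$$\operatorname{div}_i(\lambda y_i)\le\lambda p,\qquad y_i^\top\nabla_is_i=2s_i(1-1/m-\|y_i\|^2/T_A)\le2s_i.$$
If $l\notin A$ and $s_l\ge1$, then $s_i\le m$ gives
$$-y_i^\top\nabla_i\log s_l=\frac{2\|y_i\|^2}{T_A}+\frac{2y_i^\top y_l}{m\|y_l\|^2}\le4.$$
Therefore $-y_i^\top\nabla_i\log r\le4$, and (4) implies
$$y_i^\top\nabla_i\pi_i\le\pi_i(1-\pi_i)\{(1-\varepsilon)p(s_i-1)_++4\}.$$
It follows that $\sum_{i\in A}\mathcal D_ig^*_{A,i}\ge H_A+\lambda p\sum_{i\in A}W_i$, where
$$W_i=2(1-\varepsilon)(s_i-1)\pi_i-(1-\varepsilon)^2s_i\pi_i^2-(1-\varepsilon)\pi_i(1-\pi_i)\{2(1-\varepsilon)(s_i-1)_++8/p\}.$$
For $s_i\ge1$, this rearranges to
$$W_i=\pi_i^2\ell(s_i)+(1-\varepsilon)\pi_i(1-\pi_i)\{2\varepsilon(s_i-1)-8/p\}. \tag{9}$$
The expression in braces in (9) is at least $\varepsilon^2$ when $s_i\ge1+\varepsilon$. We distinguish three ranges.

If $s_i\le1+\varepsilon$, then $W_i\ge-C\pi_i$. For small $\varepsilon$,
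$$(1-\varepsilon)\{\psi(s_*)-\psi(1+\varepsilon)\}/2=\kappa-(\kappa+1/2)\varepsilon+O(\varepsilon^2)>\kappa-\varepsilon.$$
The assumption on $m$ and (4) therefore give $\pi_i=o(1)/(mr)$.

If $1+\varepsilon\le s_i\le s_*$, then $\psi(s_*)-\psi(s_i)\ge\varepsilon(s_*-s_i)/2$. By (4), $|\ell(s_i)|\pi_i/(1-\pi_i)\le C/(\varepsilon p)$. Hence $W_i\ge0$ by (9).

If $s_i\ge s_*$, then $W_i\ge\pi_i^2\ell(s_i)\ge0$. Also $\psi(s_i)-\psi(s_*)\ge(1-\varepsilon)(s_i-s_*)/2$, so
$$(1-\pi_i^2)\ell(s_i)\le2r(s_i-s_*)e^{-p(s_i-s_*)/5}\le4r/p.$$

In all three ranges, $W_i\ge\{\ell(s_i)-4r/p\}_+-o(1)/(mr)$. The errors sum to $o(1)/r\le o(1)\sum_{l\notin A}1/s_l$. For $l\notin A$, concavity of $\mathcal D_l$ gives
$$\mathcal D_lg^*_{A,l}\ge(1-\varepsilon/40)(1-2/p)^2\lambda p/s_l+(\varepsilon/40)\mathcal D_lf_l.$$
Adding these bounds and applying Lemma 1(i) completes the proof. $\square$

We now show that $\mathcal Dg^*>H_B$.

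**Step 1: the cost of mixing.** Since $\nabla\log w_A=-\varepsilon(g_A-\sum_{A'}w_{A'}g_{A'})$,
$$\mathcal Dg^*=\sum_Aw_A\big\{\mathcal Dg_A^*+\|g_A^*-g^*\|^2-2\varepsilon(g_A-g_B)^\top(g_A^*-g^*)\big\}.$$
This is the usual risk identity for mixtures [8, 11]. We complete the square, as in the IMS localization formula [12], and use Lemma 2 to obtain
$$\mathcal Dg^*-H_B\ge\sum_Aw_A(G_A-L_A),\qquad L_A=H_B-H_A+\varepsilon^2\|g_A-g_B\|^2. \tag{10}$$
Note that $L_B=0$, $L_A\le2H_B$ and $G_A>0$.

Write $j=j_A=|A\setminus B|$, and split the sets $A\ne B$ into three classes:

- $\mathcal A_1$ contains those with $t_A>1+\varepsilon^8$.
- $\mathcal A_2$ contains those with $t_A\le1+\varepsilon^8$ and $w_A/w_B\le e^{-0.475pj}$.
- $\mathcal A_3$ contains the rest.

**Step 2: $G_A\ge L_A$ for $A\in\mathcal A_3$.** In this step, $\lambda,y_i,s_i,r$ refer to $A$. Let $u$ and $v$ be the averages of $s_i$ over $A\setminus B$ and $B\setminus A$, respectively. Put $D=\lambda(T_A-T_B)/(pj)\ge0$. Then
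$$0.475pj>(\varepsilon d/2)\log t_A\ge(\varepsilon d/2)(1-1/t_A)=\varepsilon pjD/2,$$
so $D\le0.95/\varepsilon$.

Let $z=\bar x_B-\bar x_A$. Since $mz=\sum_{B\setminus A}y_i-\sum_{A\setminus B}y_i$, we have
$$m\|z\|^2\le(2j/m)\,pj(u+v)/\lambda.$$
Together with $T_B=\sum_{i\in B}\|y_i\|^2-m\|z\|^2$, this gives
$$0\le D\le u-v+(2j/m)(u+v). \tag{11}$$
Next, $\|g_A-g_B\|^2=d^2\|P_Ax-P_Bx\|^2/(T_AT_B)$, and
$$(P_Ax-P_Bx)_i=y_i\{\mathbf 1_{(i\in A\setminus B)}-\mathbf 1_{(i\in B\setminus A)}\}+z\mathbf 1_{(i\in B)}.$$
Thus
$$H_B-H_A=t_A\lambda pjD,\qquad \|g_A-g_B\|^2\le t_A\lambda pj\big(1+\sqrt{2j/m}\big)^2(u+v). \tag{12}$$
Finally, (8), Jensen's inequality and $r\le1+v$ give
$$\frac{G_A}{\lambda pj}\ge\{\ell(u)-4(1+v)/p\}_++\frac{1-\varepsilon/20}{v}. \tag{13}$$

Suppose first that $j\le\varepsilon^3m$. Then (11) gives $u\ge(1-4\varepsilon^3)(D+v)$, and (12) gives
$$L_A/(\lambda pj)\le(1+\varepsilon^8)D+\varepsilon^2(1+\varepsilon)(u+v).$$
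Drop the positive part in (13), subtract, and insert the lower bound on $u$. For $p\ge\varepsilon^{-2}$, the result is
$$\frac{G_A-L_A}{\lambda pj}\ge2\varepsilon-2-(2\varepsilon^2+C\varepsilon^3)D+(1-C\varepsilon^2)v+\frac{1-\varepsilon/20}v-C\varepsilon^2.$$
The two terms containing $v$ sum to at least $2-\varepsilon/20-C\varepsilon^2$. Since $D\le0.95/\varepsilon$, the right side is at least $(2-1.9-0.05)\varepsilon-C\varepsilon^2>0$.

Suppose next that $j>\varepsilon^3m$. By (8) and Lemma 1(ii),
$$G_A\ge c\varepsilon(j/m)^2H_B\ge c\varepsilon^7H_B. \tag{14}$$
Hence $H_B-H_A\le\varepsilon^8H_B\le G_A/2$. It remains to show $\varepsilon^2\|g_A-g_B\|^2\le G_A/2$.

If $j\ge m/10$, this follows from the first inequality in (14) and $\|g_A-g_B\|^2\le4H_B$. If $j<m/10$, then (11) gives $v\le3u/2$. By (12), $\|g_A-g_B\|^2\le C\lambda pju$, while (13) gives
$$G_A/(\lambda pj)\ge(u/2-3)_++1/(2u)\ge u/288.$$
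The required inequality again follows for small $\varepsilon$.

**Step 3: the other two classes have little weight.** If $G_A>2H_B$ for every $A$, then the right side of (10) is positive and we are done. Otherwise some $A_0$ has $N_{A_0}\le CH_B/\varepsilon$. Put $a_i=T_B/(T_B+m\rho_i^2)\le1$. Separating the indices in $A_0$ from the others, we get
$$\sum_{i=1}^ka_i^2\le\sum_{i=1}^ka_i^\nu\le m+(Cm/\varepsilon)^\nu\le Km. \tag{15}$$

By (6) and the arithmetic–geometric mean inequality, $\prod_{i\in A}a_i^{-1/m}\le1+4t_A\le5t_A$. Consequently,
$$\sum_At_A^{-2m}\le25^m\sum_A\prod_{i\in A}a_i^2\le\frac{25^m}{m!}\Big(\sum_ia_i^2\Big)^m\le K^m.$$
If $\mathcal A_1$ is nonempty, let $\tau=\min_{A\in\mathcal A_1}t_A$. Using $d\ge pm/4$, we find
$$\sum_{A\in\mathcal A_1}\frac{w_A}{w_B}\le K^m\tau^{2m-\varepsilon d/2}\le\frac1\tau\big\{K(1+\varepsilon^8)^{3-\varepsilon p/8}\big\}^m=\frac{o(1)}{m^2\tau}.$$
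Lemma 1(ii) gives $G_B\ge c\varepsilon H_B/(m^2\tau)$. Hence this sum is $o(1)G_B/H_B$.

For $\mathcal A_2$, let $J$ be the number of indices $l\notin B$ with $\rho_l^2\le8T_B$. Each has $a_l\ge1/(9m)$, so $J\le Km^2$ by (15). For $A\in\mathcal A_2$, (6) shows that every element of $A\setminus B$ is such an index. There are therefore at most $(mJ)^j$ sets in $\mathcal A_2$ with a given $j$. Since $3\kappa<0.461$, we have $m^3e^{-0.475p}=o(1)$, and so
$$\sum_{A\in\mathcal A_2}\frac{w_A}{w_B}\le\sum_{j\ge1}(mJe^{-0.475p})^j=o(1)\frac J{m^2}.$$
On the other hand, $J^{4/p}\le C$ and the definition of $N_B$ give
$$G_B\ge c\varepsilon p^2J^{1/\nu}/T_B\ge c\varepsilon JH_B/m^2.$$
Thus the sum over $\mathcal A_2$ is also $o(1)G_B/H_B$.

Combining these bounds with Step 2 and (10), we conclude that
$$\mathcal Dg^*-H_B\ge w_BG_B-2H_B\sum_{A\in\mathcal A_1\cup\mathcal A_2}w_A\ge\{1-o(1)\}w_BG_B>0.$$
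Theorem 1 now follows from (3). $\square$

### 4.2. Proof of Theorem 2

Assume that $\delta$ satisfies (2). We bound its average saving from above and from below under a diffuse prior.

Let $U=\{1,\dots,m+1\}$, and let $P=P_U$ be the corresponding centering projection, of rank $pm$. Give $\sigma^2$ a prior with compact support in $(0,\infty)$. For large $\tau$, put
$$\Sigma=\tau P+\tau^2(I-P),\qquad\mu=(\Sigma-\sigma^2I)^{1/2}Z,\qquad X=\mu+\sigma Z',$$
where $Z$ and $Z'$ are standard normal in $\mathbb R^{pk}$, independent of each other and of $(\sigma^2,S)$. Then $X\sim\mathcal N(0,\Sigma)$ is independent of $(\sigma^2,S)$, and $\mathrm E(X-\mu\mid X,S,\sigma^2)=\sigma^2\Sigma^{-1}X$.

Write $h=X-\delta$, which is square integrable by (2). Maximizing a quadratic in $h$ gives
$$pk-\mathrm E R(\omega,\delta)=\mathrm E\big\{2h^\top\Sigma^{-1}X-\|h\|^2\,\mathrm E(\sigma^{-2}\mid S)\big\}\le(\operatorname{tr}\Sigma^{-1})\,\mathrm E\Big\{\frac1{\mathrm E(\sigma^{-2}\mid S)}\Big\}.$$
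Here $\tau\operatorname{tr}\Sigma^{-1}\to pm$ as $\tau\to\infty$.

For the lower bound, let $A(Z)$ be $U$ with the index of the largest $\|Z_i\|$, $i\in U$, removed. Given $(Z,\sigma^2)$, both $\omega$ and $A(Z)$ are fixed. Hence (2) and (3) imply
$$pk-\mathrm ER(\omega,\delta)\ge\frac n{n+2}\,\mathrm E\Big\{\frac{\sigma^2d^2}{T_{A(Z)}(X)}\Big\}.$$
For $A\subset U$, we have $T_A(X)/\tau=T_A(PX)/\tau\to T_A(Z)$. Fatou's lemma and Jensen's inequality therefore give
$$\frac n{n+2}\,\frac{d^2}{\mathrm E\,T_{A(Z)}(Z)}\le pm\,\frac{\mathrm E\{1/\mathrm E(\sigma^{-2}\mid S)\}}{\mathrm E\sigma^2}. \tag{16}$$

We next show that the last ratio can be made arbitrarily close to $n/(n+2)$. If $\eta=\sigma^{-2}$ has the gamma distribution $\Pi$ with shape $\alpha>1$ and rate one, then $\mathrm E(\eta\mid S)=(\alpha+n/2)/(1+S/2)$. The ratio then equals
$$(n/2+\alpha-1)/(n/2+\alpha).$$
The same value is obtained in the limit when $\Pi$ is conditioned on $[1/N,N]$ and $N\to\infty$. To see this, let $f(s\mid\eta)$ be the density of $S$ and put $q_j(s)=\int_{1/N}^N\eta^jf(s\mid\eta)\,\Pi(d\eta)$. The ratio for the conditioned prior is $\int(q_0^2/q_1)\,ds\big/\int q_{-1}\,ds$. Since $q_0^2/q_1\le q_{-1}$ and $\int\eta^{-1}\Pi(d\eta)<\infty$, dominated convergence applies.

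Letting $N\to\infty$ and then $\alpha\downarrow1$ in (16), we obtain
$$d^2\le pm\,\mathrm E\,T_{A(Z)}(Z).$$
Given the norms $\|Z_i\|$, the directions of the $Z_i$ are independent and uniform. The cross terms in $T_{A(Z)}(Z)$ thus have mean zero, and
$$\mathrm E\,T_{A(Z)}(Z)=(1-1/m)\{p(m+1)-\xi_{p,m}\}.$$
Since $d^2>p(m-1)\{p(m-1)-4\}$, it follows that $p(m-1)-4<p(m+1)-\xi_{p,m}$. That is, $\xi_{p,m}<2p+4$, contrary to the hypothesis. $\square$
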